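# Sharp Concavity of Gaussian Probabilities on the Chi-Square Scale, with Bounds for Random Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample bounds of Behrens–Fisher type rest on one property: the probability that a normal vector falls in an ellipsoid is concave in the matrix of the ellipsoid. This holds in dimensions one and two. We show that it fails in every higher dimension, contrary to a lemma of Qiu & Zhang (2017), and we find the sharp inequality that replaces it. In dimension $p$, the probability becomes concave once it is expressed as a $\chi^2_p$ quantile. The same holds for all compact convex sets containing the origin, combined by Firey's quadratic addition. This is a Gaussian Brunn–Minkowski inequality with equality for centred balls, and its analogue for $L_q$ addition holds exactly when $q\ge2$. We deduce the optimal form of the Eaton–Olshen ordering of random quotients in every dimension, and show that every squared norm of a centred normal vector is more skewed than $\chi^2_p$.

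**Keywords**: Behrens–Fisher problem; Convex transform order; Ehrhard inequality; Firey addition; Majorization; Stochastic bound.

## 1 Introduction

Many tests about a normal mean use a statistic of the form $Z^{\mathrm T}W^{-1}Z$, where $Z\sim N(0,I_p)$ and $W$ is an independent estimate of its covariance. In the Behrens–Fisher problem, $W$ is an average of sample covariances with unknown weights. For $p=1$, Hsu (1938) and Mickey & Brown (1966) bounded the null distribution between two Student laws. Eaton & Olshen (1972) isolated a general principle: when $W$ is a weighted average of exchangeable matrices, more equal weights give a stochastically smaller statistic. They proved this for $p\le2$.

Qiu & Zhang (2017) stated the principle for all $p$. Their proof rests on a lemma asserting that $\mathrm{pr}(Z^{\mathrm T}M^{-1}Z\le t)$ is concave in $M$. We show below that the lemma and the principle both fail for every $p\ge3$. This leaves the question of how concave such probabilities really are.

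The question belongs to Gaussian Brunn–Minkowski theory. Let $\gamma$ be the law of $Z$ and $\Phi$ the $N(0,1)$ distribution function. Ehrhard (1983) proved that $\Phi^{-1}\circ\gamma$ is concave under Minkowski combinations of convex sets; see Borell (2003) and Barthe & Huet (2009) for extensions. Equality holds for parallel half-spaces, so the inequality cannot detect the dimension. Eskenazis & Moschidis (2021) proved that $\gamma^{1/p}$ is concave on symmetric convex sets, but with equality only for identical sets. They asked for a sharp inequality with nontrivial equality cases.

The natural candidate measures a set by the radius of the centred ball of equal probability. It fails under Minkowski addition, by an argument of Barthe (Gardner & Zvavitch, 2010, p. 5350), and Livshyts (2021) conjectured a substitute built from cylinders. For the $L_q$ additions of Firey (1962), inequalities for powers of the measure were obtained by Hosle et al. (2021) and Roysdon & Xing (2021). Recent work on non-symmetric bodies includes Yang (2026) and Ammari (2026).

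Averaging covariance matrices corresponds to $L_2$ addition of ellipsoids. In this article we prove that for this addition the candidate is correct: the squared radius is concave on all compact convex sets containing the origin. No symmetry is required, centred balls give equality, and the exponent $2$ is the smallest possible.

Section 2 describes the problem and the counterexample. Section 3 contains two lemmas and the two main theorems. Section 4 gives applications and examples, and Section 5 concludes. The lemmas are proved in the appendix.

## 2 Random Quotients and Firey Addition

Throughout, $p\ge2$ and $\Psi$ is the $\chi^2_p$ distribution function. Let $W=(W_1,\dots,W_m)$ be positive definite $p\times p$ random matrices, independent of $Z$. For a probability vector $\psi$, define the random quotient
$$T^2_\psi=Z^{\mathrm T}\Big(\sum_{i=1}^m\psi_iW_i\Big)^{-1}Z .$$
Write $\psi\prec\eta$ if $\psi$ is majorized by $\eta$. Equivalently, $\psi$ is a convex combination of permutations of $\eta$ (Marshall et al., 2011). Theorem 1 of Qiu & Zhang (2017) asserts that, for exchangeable $W$ and $\psi\prec\eta$,
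$$\mathrm{pr}(T^2_\psi>t)\le\mathrm{pr}(T^2_\eta>t),\qquad t>0.\tag{1}$$

Suppose $p\ge3$. Then $\Psi$ is strictly convex on $[0,p-2]$, so $\mathrm{pr}(Z^{\mathrm T}M^{-1}Z\le t)$ is not concave even along multiples of $I_p$. Now let $(W_1,W_2)$ be a random permutation of $(I_p,2I_p)$, with $\psi=(1/2,1/2)$ and $\eta=(1,0)$. For $0<2t\le p-2$,
$$\mathrm{pr}(T^2_\psi\le t)=\Psi(3t/2)<\{\Psi(t)+\Psi(2t)\}/2=\mathrm{pr}(T^2_\eta\le t),$$
so (1) fails. The gap is in the proof of their Lemma 2, where the chain rule omits the mixed partial derivatives in the eigenvalues. The example concerns the general principle, and does not contradict the bounds stated there for Wishart matrices.

We next put the problem in geometric form. Let $B$ be the closed unit ball and $\mathbb S$ the unit sphere. A *convex body* is a compact convex set with interior points. The support function of a compact convex set is $h_K(u)=\max_{x\in K}x^{\mathrm T}u$. Put $v(r)=\gamma(rB)=\Psi(r^2)$, and define the *Gaussian radius* $\rho(K)$ by
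$$v\{\rho(K)\}=\gamma(K),\qquad\text{that is,}\qquad\rho(K)^2=\Psi^{-1}\{\gamma(K)\}.$$

Let $K_1,\dots,K_m$ be compact convex sets containing the origin, and let $\lambda_i>0$ sum to one. For $q\ge1$, their *$L_q$ combination* is the compact convex set with support function $(\sum_i\lambda_ih_{K_i}^q)^{1/q}$. The case $q=1$ is the Minkowski combination.

The ellipsoid $M^{1/2}B=\{z:z^{\mathrm T}M^{-1}z\le1\}$ has squared support function $u^{\mathrm T}Mu$. Hence the $L_2$ combination of ellipsoids with matrices $M_i$ is the ellipsoid with matrix $\sum_i\lambda_iM_i$. We write
$$G(M)=\rho(M^{1/2}B)^2,\qquad\text{so that}\qquad\mathrm{pr}(Z^{\mathrm T}M^{-1}Z\le t)=\Psi\{G(tM)\}.\tag{2}$$

## 3 Main Results

We begin with two lemmas, both proved in the appendix. The first is elementary and compares the chi and normal distributions.

**Lemma 1.** *Let $b(r)=\Phi^{-1}\{v(r)\}$ for $r>0$. Then*

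a) *$rb(r)\to0$ as $r\to0$, and $b(r)/r\to1$ as $r\to\infty$;*

b) *$s\mapsto b(e^s)$ is convex.*

Lemma 1 is used in the proof of the second lemma, which is the main step. The bodies in Lemma 2 need not contain the origin.

**Lemma 2.** *Let $K_1,\dots,K_m$ be convex bodies with $r_i=\rho(K_i)$. Let $\lambda_i>0$ with $\sum_i\lambda_i\le1$, let $\beta\ge0$, and put $R^2=\beta+\sum_i\lambda_ir_i^2$. Then*
$$\rho\Big\{\frac1R\Big(\beta B+\sum_{i=1}^m\lambda_ir_iK_i\Big)\Big\}\ge R.$$

Our first main result is the sharp concavity inequality.

**Theorem 1.** *Let $K$ be the $L_q$ combination, with weights $\lambda_i$, of compact convex sets $K_1,\dots,K_m$ containing the origin.*

a) *If $q\ge2$, then $\rho(K)^q\ge\sum_i\lambda_i\rho(K_i)^q$. In particular, for $q=2$,*
$$\Psi^{-1}\{\gamma(K)\}\ge\sum_{i=1}^m\lambda_i\Psi^{-1}\{\gamma(K_i)\},\tag{3}$$
*and $G$ is concave on the positive definite matrices.*

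b) *If $q\ge2$ and the $K_i$ are convex bodies, equality holds if and only if the $K_i$ all coincide or are all centred balls.*

c) *If $1\le q<2$, the inequality in a) fails for some symmetric convex bodies.*

*Proof.* a) Let $r_i=\rho(K_i)$ and $R^q=\sum_i\lambda_ir_i^q$. We may assume $R>0$. For the indices with $r_i>0$, the set $K_i$ is a convex body, and we put $\lambda_i'=\lambda_i(r_i/R)^{q-2}$. Then $\sum\lambda'_ir_i^2=R^2$. Also $\sum\lambda_i'\le1$ by Jensen's inequality, because $0\le(q-2)/q<1$.

By Lemma 2, the body $C=R^{-1}\sum\lambda_i'r_iK_i$ has $\rho(C)\ge R$. Since $h_{K_i}\ge0$, Hölder's inequality gives
$$h_C=\sum_i\lambda_i(r_i/R)^{q-1}h_{K_i}\le\Big(\sum_i\lambda_ih_{K_i}^q\Big)^{1/q}=h_K.\tag{4}$$
Thus $C\subset K$ and $\rho(K)\ge R$. This passage from $L_q$ to Minkowski sums is the one used by Lutwak et al. (2012).

b) Both listed cases give equality. Conversely, equality implies $\gamma(C)=\gamma(K)$, and hence $C=K$. Equality in (4) then forces $h_{K_i}/r_i$ to be independent of $i$, so $K_i=r_iK_0$ for some body $K_0$.

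If the $r_i$ are equal, the $K_i$ coincide. Otherwise $\gamma(sK_0)=\gamma(sB)$ for two values $s_1<s_2$, and so
$$\int(1_{K_0}-1_B)(x)\big\{e^{-s_1^2(|x|^2-1)/2}-e^{-s_2^2(|x|^2-1)/2}\big\}\,dx=0.$$
The factor in braces has the sign of $|x|-1$, so the integrand is nonnegative. Therefore $K_0=B$.

c) Let $S_a=\{x:|x_1|\le a\}$, and define $\rho(S_a)$ as for compact sets. Put $D(a^q)=\rho(S_a)^q-a^q$. This is positive, because $S_a$ is strictly larger than $aB$.

For each fixed $d$, $-2\log\mathrm{pr}(\chi^2_d>x)=x+O(\log x)$ as $x\to\infty$. Hence $\rho(S_a)^2=a^2+O(\log a)$, and $D(a^q)=O(a^{q-2}\log a)\to0$. A positive concave function on $(0,\infty)$ cannot tend to zero at infinity, so $D$ is not concave.

Thus there are $a_1,a_2,\lambda_1,\lambda_2$ with $\rho(S_a)^q<\sum_i\lambda_i\rho(S_{a_i})^q$, where $a^q=\sum_i\lambda_ia_i^q$. The $L_q$ combination of the bodies $S_{a_i}\cap nB$ lies in $S_a$. These bodies violate a) for large $n$. ∎

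Inequality (3) contains every inequality of its kind. For nondecreasing $F$, the functional $F\circ\gamma$ is concave under $L_2$ combinations if and only if $F\circ\Psi$ is concave. Sufficiency follows from (3), and necessity from centred balls. Shrinking all the sets to the origin in (3) recovers Firey's inequality for volume.

We now return to random quotients. The function $\bar\Psi=1-\Psi$ is concave on $[0,p-2]$ and convex afterwards. Let $\Lambda$ be its greatest convex minorant on $[0,\infty)$. It is positive and decreasing, is linear on an interval $[0,x_p]$, and equals $\bar\Psi$ at $0$ and on $[x_p,\infty)$. Define
$$c_p=\max_{0\le x\le x_p}\bar\Psi(x)/\Lambda(x).$$
Then $c_2=1$, and $c_p>1$ for $p\ge3$.

**Theorem 2.** *Let $W$ be exchangeable, let $\psi\prec\eta$ be probability vectors, and fix $t>0$. Put $X_\psi=\Psi^{-1}\{\mathrm{pr}(T^2_\psi\le t\mid W)\}$.*

a) *$E\,g(X_\psi)\ge E\,g(X_\eta)$ for every bounded, nondecreasing, concave $g$ on $[0,\infty)$.*

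b) *$\mathrm{pr}(T^2_\psi>t)\le c_p\,\mathrm{pr}(T^2_\eta>t)$, and no smaller constant is valid for all $m$, $W$, $\psi$ and $\eta$.*

c) *If $\mathrm{pr}(Z^{\mathrm T}W_i^{-1}Z\le t\mid W)\ge\Psi(p-2)$ almost surely for each $i$, then (1) holds at this $t$.*

*Proof.* a) By (2), $X_\psi=G(t\sum_i\psi_iW_i)$, which is concave in $\psi$ by Theorem 1. So $\psi\mapsto E\,g(X_\psi)$ is concave, and it is symmetric by exchangeability. Since $\psi$ is a convex combination of permutations of $\eta$, the claim follows.

b) Applying a) to $g=-\Lambda$ gives
$$\mathrm{pr}(T^2_\psi>t)=E\bar\Psi(X_\psi)\le c_pE\Lambda(X_\psi)\le c_pE\Lambda(X_\eta)\le c_p\,\mathrm{pr}(T^2_\eta>t).$$

For optimality, the case $p=2$ follows by taking $\psi=\eta$. For $p\ge3$, let $t=1$, let $\psi$ be uniform, and let $\eta=(1,0,\dots,0)$. Let $W$ be a random permutation of $j$ copies of $x_pI_p$ and $m-j$ copies of $\epsilon I_p$. As $\epsilon\to0$, the ratio of the two tail probabilities tends to $\bar\Psi(x)/\Lambda(x)$ with $x=jx_p/m$. Such points $x$ are dense in $[0,x_p]$.

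c) The hypothesis says that $G(tW_i)\ge p-2$. By concavity, $X_\psi$ and $X_\eta$ are at least $p-2$. Apply a) to the function that equals $\Psi$ on $[p-2,\infty)$ and follows its tangent line to the left of $p-2$. ∎

For $p=2$, part b) is the theorem of Eaton & Olshen (1972). The threshold in c) cannot be lowered, because the example of Section 2 works with any two distinct scalar matrices for which the values of $G(tW_i)$ lie in $(0,p-2)$.

## 4 Applications and Examples

**Proportional matrices are least favourable.** Without exchangeability, (2) and (3) give
$$\mathrm{pr}(T^2_\psi>t)\le E\,\bar\Psi\Big\{\sum_i\psi_iG(tW_i)\Big\}.$$
The right side is the rejection probability obtained by replacing each $W_i$ with the scalar matrix $t^{-1}G(tW_i)I_p$. This replacement leaves the conditional rejection probability of each single $W_i$ unchanged. So among all families with the same joint law of these conditional probabilities, the scalar family is the worst case for every $\psi$.

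**The size of $c_p$.** For $p=4$ we have $\bar\Psi(2x)=(1+x)e^{-x}$. Then $x_4/2$ is the positive root $\xi\approx1.793$ of $e^\xi=1+\xi+\xi^2$. The maximum defining $c_4$ is attained at $2/\xi$, so
$$c_4=\frac{(1+1/\xi)e^{-1/\xi}}{1-e^{-\xi}}\approx1.070.$$
In four dimensions, equalizing the weights can therefore inflate a tail probability by about 7%, and by no more.

In high dimensions the inflation is unbounded. We have $\bar\Psi(p)\to1/2$, while $\Lambda(p)$ lies below the chord of $\bar\Psi$ over $[0,p+p^{3/4}]$ and so tends to zero. Hence $c_p\to\infty$.

**Skewness of norms.** The next statement covers every positive definite quadratic form in normal variables, and also statistics such as the maximum modulus.

**Corollary 1.** *Let $Y$ be a centred nonsingular normal vector in $\mathbb R^p$, and let $\|\cdot\|$ be any norm. Then $\|Y\|^2$ has the law of $\phi(\chi^2_p)$ for an increasing convex function $\phi$.*

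*Proof.* After a linear change of the norm we may take $Y=Z$. Let $K$ be the unit ball of the norm. The $L_2$ combination of the bodies $x_i^{1/2}K$ is $(\sum_i\lambda_ix_i)^{1/2}K$. By (3), the increasing bijection $x\mapsto\Psi^{-1}\{\mathrm{pr}(\|Z\|^2\le x)\}$ of $[0,\infty)$ is concave. Take $\phi$ to be its inverse. ∎

Thus $\chi^2_p$ is the least skewed of these laws in the convex transform order of van Zwet (1964). Linear interpolation between two exact critical values of $\|Y\|^2$, plotted against $\chi^2_p$ quantiles, always gives a conservative critical value. Jensen's inequality also gives the sharp bound
$$\mathrm{pr}(\|Y\|^2\le E\|Y\|^2)\ge\Psi(p).$$
The bound that Ehrhard's inequality yields here is $1/2$ (Kwapień, 1994).

**Isoperimetry.** Write $\gamma^+(K)$ for the integral of the Gaussian density over $\partial K$.

**Corollary 2.** *Among convex bodies with $\rho(K)=r$, the ball $rB$ minimizes*
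$$\gamma^+(K)+\frac1{2r}\int_K|x|^2\,d\gamma.$$

*Proof.* Lemma 2 gives $\gamma\{(rK+\beta B)/(r^2+\beta)^{1/2}\}\ge v\{(r^2+\beta)^{1/2}\}$, with equality when $\beta=0$. Differentiate at $\beta=0$, using fact (F2) of the appendix and the divergence theorem. This gives
$$\frac{\gamma^+(K)}r-\frac1{2r^2}\int_K(p-|x|^2)\,d\gamma\ge\frac{v'(r)}{2r}.$$
Equality holds for $K=rB$, and $\gamma(K)=v(r)$ is fixed. ∎

## 5 Discussion and Conclusion

We have determined the exact concavity of Gaussian measure under the addition that corresponds to averaging covariance matrices. The right scale is the $\chi^2_p$ quantile. The dimension barrier met by Eaton & Olshen (1972) comes from a single fact, that $\Psi$ is concave only for $p\le2$. Theorem 2 gives the exact cost of passing that barrier.

The proof of Lemma 2 takes a worst counterexample and deforms it along parallel bodies. The first-order conditions determine every term of the second variation except the curvature terms, and those have a favourable sign. Deforming an extremal set by parallel sets is the device of Bavard & Pansu (1986) for isoperimetric profiles. Comparing a sum with its summands at an extremum is in the spirit of the maximum principle of Borell (2003).

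Our argument uses convexity of the sets, and it uses the fact that the Gaussian score function is linear. We do not treat non-convex sets or other spherical laws. Nor do we settle the conjecture of Livshyts (2021) for Minkowski addition of symmetric sets, where Theorem 1 c) shows that balls alone cannot be the answer.

## Appendix

### A.1 Proof of Lemma 1

Part a) follows from three standard asymptotic relations: $v(r)\sim cr^p$ as $r\to0$, $\log\{1-v(r)\}\sim-r^2/2$ as $r\to\infty$, and $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$.

For b), fix $a>0$ and $a_0\in\mathbb R$, and let $D(s)=v(e^s)-\Phi(as+a_0)$. The derivative of $v(e^s)$ is proportional to $\exp(ps-e^{2s}/2)$. The logarithm of its ratio to $a\Phi'(as+a_0)$ has a strictly negative third derivative, so $D'$ has at most three zeros. Since $D$ vanishes at $\pm\infty$, Rolle's theorem shows that $D$ has at most two zeros.

Hence the graph of the strictly increasing function $b(e^s)$ has no three collinear points. Its second divided difference never vanishes on the connected set $\{s_1<s_2<s_3\}$, so the function is convex or concave. By a) it grows faster than linearly, so it is convex. ∎

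### A.2 Facts about convex bodies

Let $\varphi$ be the density of $\gamma$. For a convex body $K$, let $S_K$ be the image on $\mathbb S$, under the outer normal map, of surface measure on $\partial K$ weighted by $\varphi$. For a continuous function $h$ on $\mathbb S$, write $[h]=\{x:x^{\mathrm T}u\le h(u)\text{ for all }u\in\mathbb S\}$. We use three known results.

**(F1)** For convex bodies $K$ and $L$, the function $t\mapsto\Phi^{-1}[\gamma\{(1-t)K+tL\}]$ is concave on $[0,1]$ (Ehrhard, 1983).

**(F2)** For a convex body $K$ and continuous $g$ on $\mathbb S$,
$$\gamma([h_K+tg])=\gamma(K)+t\int g\,dS_K+o(t),\qquad t\to0.$$
See Huang et al. (2021). Kryvonos & Langharst (2023) prove this for any continuous density, so by translation the origin need not lie in $K$. By monotonicity, the formula for $t\downarrow0$ is unchanged if a uniform $o(t)$ is added to $h_K+tg$.

**(F3)** The function $h_K$ is twice differentiable at almost every $u\in\mathbb S$. Let $A_K(u)$ be its Hessian restricted to $u^\perp$. The absolutely continuous part of $S_K$ has density $\varphi\{\nabla h_K(u)\}\det A_K(u)$, and there is no singular part when $h_K$ is smooth on $\mathbb S$. This is Aleksandrov's description of the surface area measure, weighted by $\varphi$; see Schneider (2014) and Hug (1996).

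**Lemma 3.** *Suppose $S_K=P\mu$, where $P>0$ and $\mu$ is a probability measure with a positive density. Then $A_K$ is positive definite almost everywhere, and $H=\int\operatorname{tr}A_K^{-1}\,d\mu$ is finite. With $\bar h=\int h_K\,d\mu$, as $\epsilon\downarrow0$,*
$$\gamma(K+\epsilon B)\ge\gamma(K)+P\{\epsilon+(H-\bar h)\epsilon^2/2\}+O(\epsilon^3).$$
*Equality holds if $h_K$ is smooth and $A_K$ is positive definite everywhere.*

*Proof.* Positive definiteness follows from (F3). The support function of $K+tB$ has gradient $\nabla h_K+tu$ and restricted Hessian $A_K+tI$. Also $u^{\mathrm T}\nabla h_K(u)=h_K(u)$. So (F2) and (F3) give
$$\frac{d}{dt}\gamma(K+tB)=S_{K+tB}(\mathbb S)\ge P\int e^{-th_K-t^2/2}\det(I+tA_K^{-1})\,d\mu,$$
with equality in the smooth case. Since $\det(I+tA_K^{-1})\ge1+t\operatorname{tr}A_K^{-1}$, the number $H$ is finite and the right side is at least $P\{1+t(H-\bar h)\}+O(t^2)$. In the smooth positive definite case it equals this expression. Integrating over $[0,\epsilon]$ completes the proof. ∎

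### A.3 Proof of Lemma 2

Call $(\beta,(\lambda_i,K_i)_i)$ a *configuration* if it satisfies the hypotheses of the lemma, has at most $m$ bodies, and has $R>0$. We allow configurations with no bodies. Write
$$h_i=h_{K_i},\qquad N_i=\lambda_ir_iK_i,\qquad N=\beta B+\sum_iN_i,\qquad f=v'.$$
Suppose that some configuration has $\gamma(N/R)<v(R)$.

**Step 1: smoothing.** Let $\Gamma$ be a random rotation with a smooth positive density $\kappa$ on $SO(p)$. For a function $g$ on $\mathbb S$, put $g^\kappa(u)=E\,g(\Gamma^{\mathrm T}u)$. If $g$ is continuous, then $g^\kappa$ is smooth. Averages of support functions are support functions, so we may define a convex body $C$ by
$$h_C=h_N^\kappa/R.$$

If $\kappa$ is sufficiently concentrated near the identity, the counterexample still has $\gamma(C)<v(R)$. Choose $\delta\in(0,1)$ so small that it also has
$$J=\gamma(C)-\zeta\{v(R)\}<0,\qquad\text{where }\zeta(x)=x-\delta x(1-x).$$
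Now fix $\kappa$ and $\delta$, and minimize $J$ over all configurations.

**Step 2: a minimizer exists.** Take a minimizing sequence with $J\le-\delta_0<0$. Along it, $v(R)\ge\delta_0$ and $\gamma(C)\le1-\delta_0$. In particular $R$ is bounded away from zero, and $\min_{\mathbb S}h_C$ is bounded above.

Since $K_i$ lies in each of its supporting half-spaces, $h_i\ge b(r_i)$ on $\mathbb S$. By Lemma 1 a), there is $c>0$ with $rb(r)\ge r^2/2-c$ for all $r$. Hence $Rh_C\ge R^2/2-c$, so $R$ is bounded.

Next, every $h_{N_i}$ is at least $-c$, so $h_{N_i}(u)\ge(x^{\mathrm T}u)_+-c$ for each $x\in N_i$. Because $\kappa$ is bounded below, it follows that $Rh_C\ge c'|x|-mc$ on $\mathbb S$, with $c'>0$ depending only on $\kappa$ and $p$. Thus the sets $N_i$ are uniformly bounded.

Pass to a subsequence with a fixed number of bodies, along which $\beta$, $\lambda_i$ and $\lambda_ir_i^2$ converge, $r_i$ converges in $[0,\infty]$, and $N_i$ converges in the Hausdorff metric. For each $i$ there are two cases.

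- If $\lambda_i$ and $r_i$ have positive limits, the limit of $r_i$ is finite. Then $K_i$ converges to a convex body with that Gaussian radius, since $\gamma$ is continuous on compact convex sets.
- Otherwise $\lambda_i\{r_ib(r_i)-r_i^2\}\to0$ by Lemma 1 a). So the limit of $N_i$ contains $\beta_iB$, where $\beta_i=\lim\lambda_ir_i^2$. We delete this body and add $\beta_i$ to $\beta$.

The resulting configuration has the limiting value of $R$, and its set $N$ is contained in the limit of the sets $N$. It is therefore a minimizer. It has at least one body, since otherwise $C=RB$ and $J>0$. From now on we work with this minimizer.

**Step 3: first-order conditions.** Let $P=S_C(\mathbb S)$ and $\mu_C=S_C/P$. Define a probability measure $\mu$ by $\int g\,d\mu=\int g^\kappa\,d\mu_C$. It has a positive density, because $\kappa$ does. Put
$$\bar h=\int h_C\,d\mu_C,\qquad\bar h_i=\int h_i\,d\mu,\qquad y=\frac{\zeta'\{v(R)\}f(R)}{P},\qquad w=\frac{y+\bar h/R}2 .$$

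Consider an admissible perturbation, indexed by $t\downarrow0$, that increases $h_N$ by at most $tg+o(t)$ uniformly and changes $R^2$ by $ta+o(t)$. Then $h_C$ increases by at most $t\{g^\kappa/R-ah_C/(2R^2)\}+o(t)$. By (F2), $J$ increases by at most $t(P/R)(\int g\,d\mu-wa)+o(t)$. Minimality gives
$$\int g\,d\mu\ge wa.\tag{5}$$
We apply (5) to three perturbations.

First, vary $\beta$. We may take $g=a=1$, and also $g=a=-1$ if $\beta>0$. Hence
$$w\le1,\qquad w\beta=\beta.\tag{6}$$

Second, replace $K_i$ by $[h_i+tg_0]$, whose support function is at most $h_i+tg_0$. By (F2), $r_i$ has derivative $\dot r_i=\int g_0\,dS_{K_i}/f(r_i)$. So $g=\lambda_i(r_ig_0+\dot r_ih_i)$ and $a=2\lambda_ir_i\dot r_i$. Using both $g_0$ and $-g_0$ in (5), we obtain
$$r_i\int g_0\,d\mu=\frac{2wr_i-\bar h_i}{f(r_i)}\int g_0\,dS_{K_i}$$
for every continuous $g_0$. Therefore, for some $P_i>0$,
$$S_{K_i}=P_i\mu,\qquad y_i:=f(r_i)/P_i=2w-\bar h_i/r_i.\tag{7}$$

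Third, vary the weights. Increasing $\lambda_i$ corresponds to $g=r_ih_i$ and $a=r_i^2$. We may always decrease a weight or transfer weight between two bodies, and we may increase a weight if $\sum\lambda_i<1$. Hence there is a number $z$ with
$$r_i\bar h_i=wr_i^2-z\ \text{ for all }i,\qquad z\ge0,\qquad z\sum_i\lambda_i=z.\tag{8}$$

By (6) and (8),
$$R\bar h=\int h_N\,d\mu=\beta+\sum_i\lambda_i(wr_i^2-z)=wR^2-z.\tag{9}$$
Define $\sigma_i=r_i^2y_i$ and $\sigma=R^2y$. Then (6)–(9) and the definition of $w$ give
$$\sigma_i=wr_i^2+z,\qquad\sigma=wR^2+z=\beta+\sum_i\lambda_i\sigma_i.\tag{10}$$

**Step 4: a scalar inequality.** For $\ell>0$, define
$$\Theta(\ell)=\ell(w\ell+z)-\frac{(w\ell+z)^2(w\ell-z)}{\ell}=(1-w^2)(w\ell^2+z\ell)+wz^2+\frac{z^3}{\ell}.$$
We claim that
$$\Theta(R^2)\le\sum_i\lambda_i\Theta(r_i^2).\tag{11}$$

Suppose first that $w\ge0$ and $z=0$, so that $\Theta(\ell)=w(1-w^2)\ell^2$. If $\beta>0$, then $w=1$ and $\Theta$ vanishes. If $\beta=0$, then (11) follows from the Cauchy–Schwarz inequality.

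Suppose next that $w\ge0$ and $z>0$. Then $\sum\lambda_i=1$ and $\Theta$ is convex. If $\beta=0$, (11) is Jensen's inequality. If $\beta>0$, then $w=1$, so $\Theta$ is also decreasing, and (11) again follows.

Finally suppose that $w<0$. Then $\beta=0$ by (6). Since $\sigma_i>0$, we have $z>0$, and so $\sum\lambda_i=1$. Apply (F1) to $(1-t)K_i+tK_j$, and compute the derivative at $t=0$ from (F2) and (7). This gives
$$b(r_j)-b(r_i)\le\frac{P_i(\bar h_j-\bar h_i)}{\Phi'\{b(r_i)\}}=\frac{b'(r_i)}{y_i}(\bar h_j-\bar h_i).$$
By Lemma 1 b), the left side is at least $r_ib'(r_i)\log(r_j/r_i)$. Hence
$$\bar h_j\ge\bar h_i+r_iy_i\log(r_j/r_i).$$
On the other hand, the function $s\mapsto we^s-ze^{-s}$ is strictly concave. By (8) and (10), it has value $\bar h_i$ and slope $r_iy_i$ at $s=\log r_i$, and value $\bar h_j$ at $s=\log r_j$. This is possible only if $r_j=r_i$. So all the $r_i$ equal $R$, and (11) holds with equality.

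**Step 5: a curvature inequality.** By (7), Lemma 3 applies to each $K_i$. Write $A_i=A_{K_i}$ and $H_i=\int\operatorname{tr}A_i^{-1}\,d\mu$.

Fix $u\in\mathbb S$. The vector $\Gamma^{\mathrm T}u$ has a density, and second differences of convex functions are nonnegative. Fatou's lemma therefore gives, as quadratic forms on $u^\perp$,
$$RA_C(u)\ge\beta I+\sum_i\lambda_ir_i\,E\{\Gamma A_i(\Gamma^{\mathrm T}u)\Gamma^{\mathrm T}\}.\tag{12}$$
In particular $A_C$ is positive definite everywhere, so the equality case of Lemma 3 applies to $C$. Put $H=\int\operatorname{tr}A_C^{-1}\,d\mu_C$.

For positive definite $A$, symmetric $V$ and real $s$, we have
$$2s\operatorname{tr}V-\operatorname{tr}(VAV)\le s^2\operatorname{tr}A^{-1},$$
with equality at $V=sA^{-1}$. Take $V=\sigma\{RA_C(u)\}^{-1}$. Using (10) and (12), and then this inequality term by term, we obtain
$$\frac{\sigma^2}R\operatorname{tr}A_C(u)^{-1}=2\sigma\operatorname{tr}V-\operatorname{tr}\{VRA_C(u)V\}\le(p-1)\beta+\sum_i\lambda_i\frac{\sigma_i^2}{r_i}E\operatorname{tr}A_i(\Gamma^{\mathrm T}u)^{-1}.$$
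Integrating against $\mu_C$ gives
$$\frac{\sigma^2H}R\le(p-1)\beta+\sum_i\lambda_i\frac{\sigma_i^2H_i}{r_i}.\tag{13}$$

**Step 6: the second variation.** For small $t>0$, replace $\beta$ by $(1+t)^2\beta$. Replace $K_i$ by $K_i+\epsilon_iB$, where $\epsilon_i>0$ is chosen so that $\rho(K_i+\epsilon_iB)=(1+t)r_i$. Then $R$ becomes $(1+t)R$, and $C$ becomes $C+\epsilon B$ with
$$R\epsilon=t\beta+\sum_i\lambda_ir_i\epsilon_i.\tag{14}$$

Since $rf'(r)=(p-1-r^2)f(r)$,
$$v\{(1+t)r\}-v(r)=rf(r)\{t+(p-1-r^2)t^2/2\}+O(t^3).$$
Lemma 3 and (7) show that $\epsilon_i=O(t)$ and
$$\epsilon_i+(H_i-\bar h_i)\epsilon_i^2/2\le r_iy_i\{t+(p-1-r_i^2)t^2/2\}+O(t^3).$$
Solve for $\epsilon_i$, multiply by $r_i$, and use (8) and (10). The result is
$$r_i\epsilon_i\le\sigma_it+\frac{t^2}2\Big\{(p-1)\sigma_i-\Theta(r_i^2)-\frac{\sigma_i^2H_i}{r_i}\Big\}+O(t^3).\tag{15}$$

For $C$, minimality of $J$ gives
$$\gamma(C+\epsilon B)-\gamma(C)\ge\zeta[v\{(1+t)R\}]-\zeta\{v(R)\}.$$
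Since $\zeta''=2\delta$, the right side equals
$$PRy\{t+(p-1-R^2)t^2/2\}+\delta R^2f(R)^2t^2+O(t^3).$$
The equality case of Lemma 3, together with (9) and (10), now yields
$$R\epsilon\ge\sigma t+\frac{t^2}2\Big\{(p-1)\sigma-\Theta(R^2)-\frac{\sigma^2H}R+\delta'\Big\}+O(t^3),\tag{16}$$
where $\delta'=2\delta R^3f(R)^2/P>0$.

Substitute (15) and (16) into (14). The terms of order $t$ cancel by (10). The terms of order $t^2$ give
$$\delta'\le\Big\{\Theta(R^2)-\sum_i\lambda_i\Theta(r_i^2)\Big\}+\Big\{\frac{\sigma^2H}R-(p-1)\beta-\sum_i\lambda_i\frac{\sigma_i^2H_i}{r_i}\Big\}.$$
Both expressions in braces are nonpositive, by (11) and (13). This contradicts $\delta'>0$ and proves the lemma. ∎
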